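# Learning Event-Driven Continuous Time Bayesian Networks with Unknown History Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency theorem for structure learning in event-driven continuous time Bayesian networks (ECTBNs) assumes that the learner is handed the functions through which event histories act. We determine when this assumption can be removed. We allow the rates to be arbitrary measurable functions of time and event history, bounded above and away from zero by unknown constants, and we observe independent trajectories with at least two event labels. The parents of the state variables can then be learned consistently if and only if every allowed state transition lies on a directed cycle of transitions. Under this cycle condition, a known rate bound lets us control false edges at every sample size while eventually finding every true edge. If the expected variation of the true and fitted rates over time also has a known bound, an explicit statistic certifies the squared error of a fitted model. Edges between event labels, in contrast, cannot be learned consistently in this class.

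## Introduction

The effect of past events on a system is seldom known in a convenient form. What matters may be how recently an event occurred, how often, or in what pattern. The ECTBN of Bhattacharjya et al. (2020) allows all of these. It extends the continuous time Bayesian network (Nodelman, Shelton, and Koller 2002) by letting the transition rates of *state variables* depend on the whole history of a stream of *events*.

For learning, its authors set this generality aside. Their consistency theorem (Theorem 11 there) assumes that each event history acts through a function with finitely many values, and that the learner has a dictionary containing the true functions. There is good reason to expect that some such assumption is needed. Deciding whether an edge is present is a conditional independence problem, and a confounder can hide in the low-order digits of a time stamp (Shah and Peters 2020).

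We show that, for bounded rates, the need for a dictionary depends on whether state transitions can be undone. Both cases arise in applications:

- *Health* – a symptom can flare up and subside, while a first diagnosis is permanent.
- *Reliability* – a machine can fail and be repaired, while a scrapped machine does not return.
- *Social services* – a job can be found and lost, while a diploma is kept.

A variable that goes around a cycle twice in quick succession gives two measurements of the same rates under the same event history. These repeated measurements can reveal whether a fitted model has missed anything, however complicated. An irreversible transition is never repeated.

**Contributions.** All results concern rates that are bounded above and away from zero, unless stated otherwise. (1) When every transition lies on a cycle, we give a strongly consistent learner for all edges into state variables. It needs no dictionary and no smoothness. It uses independent trajectories, or a single trajectory if the model is time-homogeneous with finite memory. (2) Under the same condition, and with known bounds on the rates and their variation, we give an explicit finite-sample test of edges. Its validity does not depend on the quality of the fitted model that it uses. (3) With at least two event labels, we show that one transition on no cycle makes consistent learning impossible. So does asking for the edges between labels, or dropping the uniform bounds on event rates.

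## Related Work

Graphical event models represent local independence among event streams (Didelez 2008). They are commonly learned within a family of history features, such as basis functions (Gunawardana, Meek, and Xu 2011), recency windows (Bhattacharjya, Subramanian, and Gao 2018), or counts in lagged windows, which can approximate smooth processes (Gunawardana and Meek 2016). The closest nonparametric method is the local independence test of Christgau, Petersen, and Hansen (2023). It applies to general counting processes, but its level guarantee requires nuisance estimators to converge at suitable rates. Our tests use the Markov structure of an ECTBN in place of that requirement.

Shah and Peters (2020) prove that a valid test of conditional independence for continuous variables has no power. Boeken et al. (2026) rule out consistent finite-precision tests and recover testability under equicontinuity. Sutherland (2026) extends the hardness to pointwise guarantees, and Yao (2026) proves a related impossibility for ergodic processes. Our lower bounds use the digit hiding and staged constructions of this literature, for which we claim no novelty. What is new is the exact condition under which they work inside a Markov model, and learnability whenever that condition fails. Our error certificate also contrasts with the limits on distribution-free inference in ordinary binary regression (Barber 2020).

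The positive results draw on several known ideas. Bresler, Gamarnik, and Shah (2018) learn Ising models from bursts of updates, and Gaitonde, Moitra, and Mossel (2025) do so with nonnegative statistics built from short cycles of flips. Products of rates around cycles are among the reciprocal invariants of Conforti and Léonard (2017). Such products do not determine the rates, and Lemma 5 supplies the missing step. The passage from weak to strong convergence at extreme points follows the idea of Visintin (1984). The passage from closed hypotheses to consistent tests follows Dembo and Peres (1994).

## Model Description and Learning

### Notation

Let $\mathcal{X}$ be a finite set of finite-valued state variables, and let $\mathcal{E}=\{E_j\}_{j=1}^J$ be the event labels. Each $X\in\mathcal{X}$ has a known *diagram*, which is the directed graph of its allowed transitions on $\mathrm{Val}(X)$. Every diagram has at least two vertices, has no loops, and is connected when directions are ignored.

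Joint states are written $u,v$. The pair $(u,v)$ is an *$X$-arc* if $v$ results from $u$ by one allowed transition of $X$. A *walk* of length $m\ge0$ is a sequence $w=(u_0,\dots,u_m)$ of joint states joined by arcs.

A trajectory on $[0,T]$ consists of a finite labeled event sequence $\omega$ and a state path $U$. We write $R_r$ for the law of $J$ independent Poisson processes of rate $r$. "Almost every $(t,\omega)$" refers to $dt\times R_1$.

### Formulation

**Definition 1.** *For an integer $K\ge1$, a $K$-bounded ECTBN $\mathcal{N}$ consists of:*

- *an initial distribution $\pi$ on joint states;*
- *an event rate $\lambda_E(t,\omega)$ for each label;*
- *a transition rate $q_{uv}(t,\omega)$ for each arc.*

*The rates are Borel functions with values in $[1/K,K]$ that depend on $\omega$ only through the events before $t$. Events arrive with intensities $\lambda$. Given $\omega$, the path $U$ is the Markov chain with initial distribution $\pi$ and rates $q(\cdot,\omega)$. A network is bounded if it is $K$-bounded for some $K$.*

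Apart from the bounds, this is the general model of Bhattacharjya et al. (2020, Definition 1). In particular, states do not influence events. Let $P$ be the law of a trajectory and $P_{\mathcal{E}}$ the law of its events. The density of $P_{\mathcal{E}}$ with respect to $R_1$ is $\prod_i\lambda_{e_i}(t_i,\omega)\exp(JT-\sum_E\int_0^T\lambda_E\,dt)$, where $(t_i,e_i)$ are the events of $\omega$. Hence

$$e^{-JKT}R_{1/K}\;\le\;P_{\mathcal{E}}\;\le\;e^{JKT}R_K. \tag{1}$$

**Definition 2.** *Let $W$ be a label or a state variable other than $X$. The edge $W\to X$ is absent if the rates of the $X$-arcs agree almost everywhere with functions that ignore $W$, that is, its occurrences if it is a label and its value if it is a state variable. Otherwise the edge is present. Edges between labels are defined in the same way from $\lambda$. The state graph consists of all present edges into state variables.*

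**Definition 3.** *The diagrams are recurrent if every allowed transition lies on a directed cycle of its diagram. In that case $\ell$ is the least integer such that these cycles can all be chosen with length at most $\ell$.*

If every transition can be reversed in one step, then $\ell=2$. For recurrent diagrams, the graph of joint states and arcs is strongly connected.

If the diagrams are recurrent or $\pi$ is uniform, every joint state has positive probability at every positive time. By (1), the law $P$ then determines the rates almost everywhere, and so determines the graph. Our lower bounds use a uniform $\pi$, so they are not failures of identifiability.

### Learning without a Dictionary

A *learner* is a measurable, possibly randomized, map from $n$ independent trajectories to a graph. Our main result is the following.

**Theorem 4.** *Fix the horizon, the diagrams, and $J\ge2$ labels. The following are equivalent.*

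1. *The diagrams are recurrent.*
2. *Some learner, under every bounded ECTBN, almost surely outputs the state graph for all large $n$.*
3. *Some learner, under every bounded ECTBN with uniform $\pi$, outputs the state graph with probability tending to one.*

Statement 2 clearly implies statement 3. Theorem 9 shows that 1 implies 2, and Theorem 15(a) shows that 3 implies 1.

## Structure Learnability

In this section the diagrams are recurrent. Constants denoted $c$ or $C$, with or without subscripts, are positive and depend only on $K$, $T$ and the diagrams. The longer proofs are in Appendix A.

### Measuring the Distance to Unknown Rates

A *schedule* $f$ assigns to each arc a measurable function $f_{uv}:[0,T]\to[1/K,K]$, defined up to null sets. Let $\mathcal{F}_K$ be the set of schedules. Write $f_u=\sum_v f_{uv}$ and $\|f\|^2=\sum_{uv}\int_0^T f_{uv}^2\,dt$. Let $M_u^f$ be the law of the Markov chain with schedule $f$ started at $u$.

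For schedules $f,g$ and a walk $w=(u_0,\dots,u_m)$, put

$$a_{uv}(t)=\frac{f_{uv}(t)}{g_{uv}(t)},\qquad S_u(t)=e^{-\int_0^t(f_u-g_u)},\qquad \Psi_w(t)=S_{u_0}(t)\prod_{i=1}^m a_{u_{i-1}u_i}(t).$$

Thus $\Psi_w(t)$ is the likelihood ratio of a path that waits until $t$ and then runs through $w$ instantly. The key fact is that a fixed *linear* combination of these ratios behaves like a *squared* distance.

**Lemma 5.** *There are finitely many walks $w$ of length at most $2\ell$, real coefficients $b_w$, and constants $\eta,C_0$ such that*

$$H(f,g)=\sum_w b_w\int_0^T e^{-2\eta t}\,\Psi_w(t)\,dt$$

*satisfies $\|f-g\|^2\le H(f,g)\le C_0\|f-g\|^2$ for all $f,g\in\mathcal{F}_K$.*

*Proof.* Cover the arcs by directed cycles of length at most $\ell$. For each cycle $\gamma$, choose a starting state $o$. Let $\gamma\gamma$ be the walk that goes around twice, and let $A=\prod_{(u,v)\in\gamma}a_{uv}$. For a constant $\kappa$, set

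$$H_\gamma=\sum_{(u,v)\in\gamma}\big(\Psi_{(u,v)}-\Psi_{(u)}\big)-\big(\Psi_\gamma-\Psi_{(o)}\big)+\kappa\big(\Psi_{\gamma\gamma}-2\Psi_\gamma+\Psi_{(o)}\big).$$

This equals $\sum_\gamma S_u(a_{uv}-1)-S_o(A-1)+\kappa S_o(A-1)^2$, where $\sum_\gamma$ runs over the arcs of $\gamma$. Let $\varphi(x)=x-1-\log x$. Since $\log A=\sum_\gamma\log a_{uv}$,

$$\begin{aligned}H_\gamma={}&\Big[\sum_\gamma\varphi(a_{uv})-\varphi(A)+\kappa S_o(A-1)^2\Big]\\&+\Big[\sum_\gamma(S_u-1)(a_{uv}-1)-(S_o-1)(A-1)\Big].\end{aligned}\tag{2}$$

The quantities $a_{uv}$, $A$ and $S_u$ lie in a fixed compact subinterval of $(0,\infty)$. On that interval, $c(x-1)^2\le\varphi(x)\le C(x-1)^2$. We can therefore choose $\kappa$ so that $\kappa S_o(A-1)^2\ge\varphi(A)$ always holds.

Let $D(t)$ be the Euclidean norm of $f(t)-g(t)$, and let $I(t)=\int_0^tD$. Then $|a_{uv}-1|$ is within a factor $K$ of $|f_{uv}-g_{uv}|$. Also $|A-1|\le CD$ and $|S_u-1|\le CI$. Let $G(t)$ be the sum of (2) over all the chosen cycles. Because they cover every arc,

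$$c_1D^2-C_1DI\;\le\;G\;\le\;C_1D^2+C_1DI.$$

The function $e^{-\eta t}I(t)$ is the convolution on $[0,\infty)$ of $e^{-\eta t}D(t)$ with $e^{-\eta t}$. The inequalities of Young and Cauchy–Schwarz give

$$\int_0^Te^{-2\eta t}DI\,dt\le\frac1\eta\int_0^Te^{-2\eta t}D^2\,dt.$$

Take $\eta=2C_1/c_1$. Then $\int_0^Te^{-2\eta t}G\,dt$ lies between $\frac{c_1}{2}e^{-2\eta T}\|f-g\|^2$ and $(C_1+\frac{c_1}{2})\|f-g\|^2$. Rescaling the coefficients finishes the proof. ∎

We now replace instantaneous walks by observable ones. For $h>0$ and $t\le T-2\ell h$, let $F_{w,t,h}$ be the set of paths that start at $u_0$, make no jump in $[0,t]$, and make their first $m$ jumps along $w$, with the $i$-th jump in $(t+(i-1)h,\,t+ih]$. Define

$$H_h(f,g)=\sum_wb_w\int_0^{T-2\ell h}e^{-2\eta t}\,\frac{M_{u_0}^f(F_{w,t,h})}{M_{u_0}^g(F_{w,t,h})}\,dt. \tag{3}$$

Let $V(f)\in[0,\infty]$ be the least total variation on $[0,T]$ of a version of $f$.

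**Lemma 6.** *The ratios in (3) are at most $C$. For all $f,g\in\mathcal{F}_K$ we have $H_h(f,g)\to H(f,g)$ as $h\to0$, and*

$$|H_h(f,g)-H(f,g)|\le Ch\,\big(1+V(f)+V(g)\big).$$

*Proof.* Integrating the density of the first $m$ jump times gives

$$M_{u_0}^f(F_{w,t,h})=e^{-\int_0^tf_{u_0}+O(h)}\prod_{i=1}^m\int_{t+(i-1)h}^{t+ih}f_{u_{i-1}u_i}. \tag{4}$$

So the ratios are bounded, and they converge to $\Psi_w(t)$ at every common Lebesgue point of $f$ and $g$. Dominated convergence gives the limit.

For the last claim, the average of $f_{uv}$ over any interval in (4) differs from $f_{uv}(t)$ by at most the variation of $f$ on $[t,t+2\ell h]$. The integral of this variation over $t$ is at most $2\ell hV(f)$, and the same holds for $g$. The factor $e^{O(h)}$ and the omitted range of $t$ contribute $O(h)$. ∎

**Corollary 7.** *Let $g\in\mathcal{F}_K$, and let $\mu$ be a probability distribution on $\mathcal{F}_K$ with $\int M_u^f\,\mu(df)=M_u^g$ for every $u$. Then $\mu$ is the point mass at $g$.*

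*Proof.* Expression (3) is linear in the laws $M_u^f$, so $\int H_h(f,g)\,\mu(df)=H_h(g,g)$. Letting $h\to0$ gives $\int H(f,g)\,\mu(df)=H(g,g)=0$. Now apply the lower bound in Lemma 5. ∎

**Remark.** It matters that the same $\mu$ serves every starting state. A Markov chain conditioned on a noisy observation of its final state is again Markov. A chain can therefore be a nontrivial mixture of chains if the mixing weights may depend on where it starts.

### A Consistent Learner

Let $B_1,B_2,\dots$ list the countable algebra generated by the joint states and the event counts of each label at rational multiples of $T$. For laws of trajectories, define

$$d(P,P')=\sum_{j\ge1}2^{-j}|P(B_j)-P'(B_j)|.$$

This distance is weak enough to estimate from data. The next theorem shows that it still controls the graph. Dependence on ever finer digits of time stamps would become a mixture of schedules in the limit, which Corollary 7 excludes.

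**Theorem 8.** *Let $\mathcal{N}_k$ be $K$-bounded networks with laws $P_k$, and let $\mathcal{N}$ be a bounded network with law $P$. If $d(P_k,P)\to0$, then:*

1. *every edge into a state variable that is absent from all $\mathcal{N}_k$ is absent from $\mathcal{N}$;*
2. *the rates of $\mathcal{N}$ lie in $[1/K,K]$ almost everywhere.*

Let $\mathcal{C}_K$ be the set of laws of $K$-bounded networks, and let $\mathcal{C}_K^{-e}$ be the subset in which the edge $e$ is absent. Let $\hat P_n$ be the empirical law. Fix $\alpha\in(0,1)$ and set

$$r_n=\frac1{2\sqrt n}+\sqrt{\frac{\log(2n^2/\alpha)}{2n}}.$$

The learner has two steps:

- Let $\hat K$ be the least $K\le n$ with $d(\hat P_n,\mathcal{C}_K)\le r_n$, or $n$ if there is none.
- Report an edge $e$ into a state variable if $d(\hat P_n,\mathcal{C}_{\hat K}^{-e})>r_n$.

**Theorem 9.** *For recurrent diagrams and any bounded ECTBN, this learner almost surely outputs the state graph for all large $n$. The same holds if a valid bound $K$ is known and used in place of $\hat K$. In that case, the probability that an absent edge is ever reported, at any $n$, is at most $\alpha$.*

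*Proof.* We have $\mathbb{E}\,d(\hat P_n,P)\le1/(2\sqrt n)$, and changing one trajectory changes $d(\hat P_n,P)$ by at most $1/n$. McDiarmid's inequality gives

$$\Pr\{d(\hat P_n,P)>r_n\}\le\alpha/(2n^2).$$

So $d(\hat P_n,P)\le r_n$ holds for all $n$ with probability at least $1-\alpha$, and for all large $n$ almost surely.

Suppose that $K$ is a valid bound and that $d(\hat P_n,P)\le r_n$. If $e$ is absent, then $P\in\mathcal{C}_K^{-e}$ and $e$ is not reported. If $e$ is present, Theorem 8 gives $d(P,\mathcal{C}_K^{-e})>0$, and $e$ is reported once $2r_n$ falls below this distance.

If no bound is known, let $K^*$ be the least $K$ with $d(P,\mathcal{C}_K)=0$. Almost surely $\hat K=K^*$ for all large $n$. By Theorem 8, clipping the true rates to $[1/K^*,K^*]$ changes them only on a null set. This preserves the law and the graph, so $K^*$ is a valid bound. ∎

We do not claim that this learner is computationally efficient. It does extend to the single-trajectory setting of Bhattacharjya et al. (2020).

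**Corollary 10.** *Suppose that the diagrams are recurrent and the network is bounded. Suppose also that all rates depend on $(t,\omega)$ only through the labels and ages of the events in the last $w_0$ time units. Then one trajectory of growing length suffices to recover the state graph, eventually and almost surely. The learner need not know $w_0$, the bound, or the form of the dependence.*

### An Explicit Certificate

Now let $K$ be known. Let $g_{uv}(t,\omega)\in[1/K,K]$ be any candidate transition rates, for instance those fitted by BIC on separate data. Their error is $\|q-g\|_P^2=\mathbb{E}\,\|q(\cdot,\omega)-g(\cdot,\omega)\|^2$.

**Definition 11.** *The strength $\Delta_e(g)$ of an edge $e$ into a state variable is the distance from $g$ to the subspace of functions in which $e$ is absent, in $L^2(dt\times e^{-JKT}R_{1/K})$.*

For $e=(W\to X)$, the nearest such function is found by averaging the rates of the $X$-arcs over $W$. So $\Delta_e(g)$ can be computed without data. The edge is present exactly when $\Delta_e(q)>0$.

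For a trajectory $(\omega,U)$ that starts at $u$, define

$$Z=\sum_{w:\,u_0=u}b_w\int_0^{T-2\ell h}e^{-2\eta t}\,\frac{\mathbf{1}\{U\in F_{w,t,h}\}}{M_u^{g(\cdot,\omega)}(F_{w,t,h})}\,dt.$$

**Theorem 12.** *Let the diagrams be recurrent and the network $K$-bounded. Suppose that $\mathbb{E}[V(q(\cdot,\omega))+V(g(\cdot,\omega))]\le L$ for a known $L\ge1$. For $\varepsilon,\alpha\in(0,1)$, take $h=c\varepsilon/L$ and observe*

$$n\ge C\,(L/\varepsilon)^{2\ell-1}\,\varepsilon^{-2}\log(2/\alpha)$$

*independent trajectories from each joint starting state. Let $\hat H$ be $\varepsilon/2$ plus the sum, over starting states, of the sample means of $Z$. With probability at least $1-\alpha$,*

$$\|q-g\|_P^2\;\le\;\hat H\;\le\;C_0\|q-g\|_P^2+\varepsilon. \tag{5}$$

*On this event, the rule that reports $e$ when $\Delta_e(g)^2>\hat H$ reports no absent edge. It reports every edge with $\Delta_e(q)>(1+\sqrt{C_0})\|q-g\|_P+\sqrt\varepsilon$.*

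*Proof.* Conditioning on $\omega$ shows that the means of $Z$ sum to $\mathbb{E}\,H_h(q(\cdot,\omega),g(\cdot,\omega))$. By Lemma 6, this is within $\varepsilon/4$ of $\mathbb{E}\,H(q(\cdot,\omega),g(\cdot,\omega))$ if $c$ is small enough.

By (4), the denominator for a walk of length $m$ is at least a constant times $h^m$. If $m\ge1$, the first jump of $U$ confines $t$ to an interval of length $h$. Hence $|Z|\le Ch^{1-2\ell}$. Lemma 6 gives $\mathbb{E}|Z|\le C$, so $\mathbb{E}Z^2\le Ch^{1-2\ell}$.

Bernstein's inequality and a union bound over starting states now bound the total sampling error by $\varepsilon/4$, with probability at least $1-\alpha$. Lemma 5 gives (5). Finally, (1) implies $|\Delta_e(g)-\Delta_e(q)|\le\|q-g\|_P$, and both claims about edges follow from this and (5). ∎

**Remark.** For piecewise constant rates, $L$ can be taken proportional to a bound on the expected number of switches. A wrong choice of windows in $g$ can cost power, but it cannot raise the probability of a false edge above $\alpha$. The constants are not optimized and grow rapidly with $K$, $T$ and the number of joint states.

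## Lower Bounds

Assume $J\ge2$. A change of time unit multiplies all rates by a constant, so we take $T=3$. In every construction, $\pi$ is uniform and every rate not mentioned equals 1.

Let $\tau$ be the time of the first occurrence of $E_1$ in $(0,1]$, if there is one. A *block* specifies the rates on $(1,3]$ as functions of time and of the events after time 1. The *idle* block has all rates equal to 1. We build networks by choosing a block measurably for each value of $\tau$, using the idle block when $\tau$ is undefined. Let $Q_b$ be the law of the trajectory on $[1,3]$ under block $b$.

**Definition 13.** *Let $e$ be an edge from $E_2$ to a state variable or to $E_1$. A $K$-disguise of $e$ consists of a block $b^*$ in which $e$ is present and a measurable family of blocks $b_z$, $z\in[0,1)$, in which the rates of its target ignore $E_2$. All their rates lie in $[1/K,K]$, and $\int_0^1Q_{b_z}\,dz=Q_{b^*}$.*

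**Lemma 14.** *Suppose that $e$ has a $K$-disguise. Consider a learner that reports $e$ with probability tending to one under every $K$-bounded network with uniform $\pi$ that contains $e$. Then there is a $K$-bounded network with uniform $\pi$ and without $e$ under which*

$$\limsup_{n\to\infty}\Pr\{e\text{ is reported}\}=1.$$

*Proof.* We choose disjoint intervals $I_k=(\delta_k/2,\delta_k]$ and integers $m_k,n_k$ recursively, starting from $\delta_1=1$. The network $\mathcal{N}_k$ uses the block $b_{\{m_j\tau\}}$ when $\tau\in I_j$ with $j\le k$, where $\{\cdot\}$ is the fractional part. Otherwise it is idle. It does not contain $e$.

Let $\mathcal{N}_k'$ agree with $\mathcal{N}_{k-1}$, except that it uses $b^*$ on $I_k$. This network contains $e$. Choose $n_k>n_{k-1}$ so that, with $n_k$ trajectories from $\mathcal{N}_k'$, the edge is reported with probability greater than $1-1/k$.

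We claim that the same holds under $\mathcal{N}_k$ if $m_k$ is large enough. Let $p_z(y)$ be the density of $Q_{b_z}$ with respect to the idle law. The likelihood ratio of the sample under $\mathcal{N}_k$ against $\mathcal{N}_{k-1}$ is

$$\prod_{i:\,\tau_i\in I_k}p_{\{m_k\tau_i\}}(y_i),$$

where $y_i$ is the part of trajectory $i$ on $[1,3]$. Under $\mathcal{N}_{k-1}$, and given $\tau_i\in I_k$, the time $\tau_i$ has a density and is independent of $y_i$.

A bounded periodic function, evaluated at $m\tau$, converges weak\* to its mean as $m\to\infty$ (Fejér's lemma). So for fixed $y_i$, the product converges weak\* in the $\tau_i$ to $\prod_i\int_0^1p_z(y_i)\,dz$. This is the likelihood ratio of $\mathcal{N}_k'$. Moreover $p_z(y)$ is at most a constant times $K^{|y|}$, where $|y|$ counts events and jumps, and this bound is integrable. Dominated convergence proves the claim.

Set $\delta_{k+1}=\min\{\delta_k/2,\,1/(kn_k)\}$, and let $\mathcal{N}_\infty$ use all the intervals. It is $K$-bounded and does not contain $e$. It differs from $\mathcal{N}_k$ only when $\tau\le\delta_{k+1}$. Among $n_k$ trajectories, this happens with probability at most $1/k$. So under $\mathcal{N}_\infty$, the edge is reported at sample size $n_k$ with probability at least $1-2/k$. ∎

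**Theorem 15.** *A disguise exists, and hence no learner decides the edge consistently over bounded ECTBNs with uniform $\pi$, in each of the following cases.*

- *(a) The edge is $E_2\to X$, where some transition of $X$ lies on no cycle. Here $K=3$ suffices.*
- *(b) The edge is $E_2\to X$, where the diagram of $X$ is the single transition $0\to1$. Here $K=6$ suffices even if the rate of $X$ must be piecewise constant, with values in $\{1,2,3,4\}$ and at most one switch.*
- *(c) The edge is $E_2\to E_1$, with any diagrams. Here $K=3$ suffices.*

The disguises are constructed in Appendix B. For (a), we show that a transition on no cycle yields a whole line segment of Markov laws, which is exactly what Corollary 7 forbids for recurrent diagrams. Part (b) shows that the obstruction already occurs with finite-valued history functions, if these may depend on the time since the start.

The next result, also proved in Appendix B, shows two further limits of the positive theorems.

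**Proposition 16.** *Let the diagrams be recurrent, let $J\ge2$, and let $e=(E_2\to X)$.*

- *(a) There is $\Delta>0$ with the following property. For every $n$ and every learner, there is a 2-bounded network, with $e$ either absent or of strength at least $\Delta$, on which the learner decides $e$ wrongly with probability at least $1/3$. Its rates switch at most once.*
- *(b) No learner decides $e$ consistently if the event rates need only have positive upper and lower bounds that depend on $\omega$. This holds even when the transition rates lie in $\{1,2\}$.*

By (a), Theorem 9 has no uniform sample size, and the power in Theorem 12 must depend on the candidate $g$.

## Conclusions

For ECTBNs with bounded rates and at least two event labels, the state graph can be learned without a dictionary of history functions exactly when every transition lies on a cycle. In that case, brief repeated cycles measure how far a fitted model is from the true rates. Open questions include the optimal sample size in Theorem 12, which individual edges remain learnable when only some diagrams are recurrent, and what happens when states may influence events.

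## References

Barber, R. F. 2020. Is distribution-free inference possible for binary regression? *Electron. J. Stat.* 14(2).

Bhattacharjya, D.; Shanmugam, K.; Gao, T.; Mattei, N.; Varshney, K. R.; and Subramanian, D. 2020. Event-driven continuous time Bayesian networks. In *Proc. AAAI*.

Bhattacharjya, D.; Subramanian, D.; and Gao, T. 2018. Proximal graphical event models. In *Proc. NeurIPS*.

Boeken, P.; Skapinakis, E.; Genin, K.; and Mooij, J. M. 2026. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

Brémaud, P. 1981. *Point Processes and Queues: Martingale Dynamics*. Springer.

Bresler, G.; Gamarnik, D.; and Shah, D. 2018. Learning graphical models from the Glauber dynamics. *IEEE Trans. Inf. Theory* 64(6).

Christgau, A. M.; Petersen, L.; and Hansen, N. R. 2023. Nonparametric conditional local independence testing. *Ann. Statist.* 51(5).

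Conforti, G., and Léonard, C. 2017. Reciprocal classes of random walks on graphs. *Stoch. Process. Appl.* 127(6).

Dembo, A., and Peres, Y. 1994. A topological criterion for hypothesis testing. *Ann. Statist.* 22(1).

Didelez, V. 2008. Graphical models for marked point processes based on local independence. *J. R. Stat. Soc. B* 70(1).

Gaitonde, J.; Moitra, A.; and Mossel, E. 2025. Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173.

Gunawardana, A., and Meek, C. 2016. Universal models of multivariate temporal point processes. In *Proc. AISTATS*.

Gunawardana, A.; Meek, C.; and Xu, P. 2011. A model for temporal dependencies in event streams. In *Proc. NIPS*.

Nodelman, U.; Shelton, C. R.; and Koller, D. 2002. Continuous time Bayesian networks. In *Proc. UAI*.

Shah, R. D., and Peters, J. 2020. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48(3).

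Sutherland, D. J. 2026. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

Visintin, A. 1984. Strong convergence results related to strict convexity. *Comm. Partial Differential Equations* 9(5).

Yao, S. 2026. Independence is not always consistently testable. arXiv:2608.07860.

## Appendix A: Proofs of the Learnability Results

### Proof of Theorem 8

Let $K'\ge K$ be a bound for $\mathcal{N}$. Write $q^k,\pi_k$ for the transition rates and initial distribution of $\mathcal{N}_k$.

**Step 1: the space of schedules.** Give $\mathcal{F}=\mathcal{F}_{K'}$ the metric $\max_{uv}\sup_s|\int_0^s(f_{uv}-f_{uv}')|$. It is compact by the Arzelà–Ascoli theorem, and convergence in it is weak\* convergence in $L^\infty$.

For every Borel set $B$ of state paths, the map $f\mapsto M_u^f(B)$ is continuous. To see this, note that a path with $m$ jumps has density

$$\prod_{i=1}^m f_{u_{i-1}u_i}(t_i)\cdot\exp\Big(-\int_0^Tf_{U_t}(t)\,dt\Big).$$

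Along a convergent sequence of schedules, the product converges weak\* on $[0,T]^m$ and the exponential converges uniformly. Paths with $m$ jumps have total probability at most $(C')^m/m!$, for a constant $C'$ independent of $f$, so we may sum over $m$.

**Step 2: the limit is a mixture.** By (1) and the density above, the laws $P_k$ and $P$ are all bounded by one finite measure. Convergence on the algebra $\{B_j\}$ therefore extends to all bounded measurable functions. In particular, $\pi_k\to\pi$.

Let $\Gamma_k$ be the law of $(\omega,q^k(\cdot,\omega))$ under $P_k$. Event sequences form a Polish space, so these laws are tight by (1) and compactness of $\mathcal{F}$. Pass to a subsequence along which $\Gamma_k$ converges weakly to some $\Gamma$, and the schedules $q^k(\cdot,\emptyset)$ for the empty history converge to some $f^\circ$. Then

$$\int\xi(\omega)\Phi(f)\,d\Gamma_k\to\int\xi(\omega)\Phi(f)\,d\Gamma \tag{6}$$

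for continuous $\Phi$ and bounded *measurable* $\xi$. This follows by approximating $\xi$ in $L^1(R_K)$ by bounded continuous functions and using (1).

Write $\Gamma=P_{\mathcal{E}}(d\omega)\mu_\omega(df)$ and $M_\pi^f=\sum_u\pi(u)M_u^f$. Apply (6) with $\Phi(f)=M_\pi^f(B)$. Its left side differs by $o(1)$ from the $P_k$-expectation of $\xi(\omega)\mathbf{1}\{U\in B\}$, which tends to the $P$-expectation. Letting $B$ range over a countable generating algebra gives

$$\int M_\pi^f\,\mu_\omega(df)=M_\pi^{q(\cdot,\omega)}\quad\text{for almost every }\omega. \tag{7}$$

**Step 3: the mixture is trivial.** Let $t_1>0$ be the time of the first event in $\omega$, or $T$ if there is none. On $[0,t_1]$ we have $q^k(\cdot,\omega)=q^k(\cdot,\emptyset)$. Apply (6) with $\xi=\mathbf{1}\{t_1>s\}$ and $\Phi(f)=|\int_0^s(f_{uv}-f^\circ_{uv})|$, for rational $s$. It follows that, for almost every $\omega$, $\mu_\omega$-almost every $f$ equals $f^\circ$ on $[0,t_1]$.

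By (7), the schedules $f^\circ$ and $q(\cdot,\omega)$ give the same law on $[0,t_1]$. Every state has positive probability at every positive time, so the two schedules agree on that interval.

Suppose that $t_1<T$. For each $u$, the probability of $\{U_{t_1}=u\}$ is the same positive number under $q(\cdot,\omega)$ and under $\mu_\omega$-almost every $f$. Conditioning (7) on this event therefore leaves the mixing distribution unchanged. By the Markov property, Corollary 7 applies on $[t_1,T]$. Hence $\mu_\omega$ is the point mass at $q(\cdot,\omega)$ for almost every $\omega$.

**Step 4: the graph and the bounds.** Fix $s$ and an arc. Take $\Phi(f)=\int_0^sf_{uv}$ and $\xi(\omega)=\Phi(q(\cdot,\omega))$. Expanding the square and applying (6) to each term gives $\int(\Phi-\xi)^2\,d\Gamma_k\to0$. The lower bound in (1) then yields

$$\int_0^sq^k_{uv}(t,\omega)\,dt\;\to\;\int_0^sq_{uv}(t,\omega)\,dt\quad\text{in }L^2(R_{1/K}). \tag{8}$$

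The functions that ignore a given label form a closed subspace of $L^2(R_{1/K})$. Ignoring a state variable amounts to equalities between the rates of certain arcs. Both properties therefore pass to the limit in (8), for all dyadic $s$. They then pass to $q$, which is almost everywhere the limit of the dyadic difference quotients of these integrals. This proves part 1. The same argument shows that $q\in[1/K,K]$ almost everywhere.

For the event rates, let $s<t$, let $B$ depend only on the events up to time $s$, and let $N$ count the occurrences of $E$ in $(s,t]$. Then

$$(t-s)P_k(B)/K\le\mathbb{E}_{P_k}[N\mathbf{1}_B]\le K(t-s)P_k(B).$$

By (1), $N$ is uniformly integrable, so the same inequalities hold under $P$. There the middle term equals $\mathbb{E}_P[\mathbf{1}_B\int_s^t\lambda_E]$. The sets $(s,t]\times B$ form a semiring that generates the predictable σ-field. Hence $\lambda_E\in[1/K,K]$ almost everywhere. ∎

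### Proof of Corollary 10

Theorem 8 extends to the horizon $[0,\infty)$ by applying it to each finite horizon. For this horizon we use the algebra generated at rational times. We list it, with repetitions if needed, so that $B_j$ depends only on $[0,j]$.

Cut episodes out of the trajectory as follows. After episode $k-1$ ends, wait until $k$ consecutive time units have passed without an event. Episode $k$ consists of the next $k$ time units. Each wait is almost surely finite because the event rates are bounded.

The starting times depend only on the events. For $k>w_0$, the events in episode $k$ evolve as they would from an empty history. During the $k-w_0$ time units before the episode, the state follows one fixed irreducible generator. Let $\pi^*$ be its stationary distribution, and let $P$ be the law of the network started from $\pi^*$ with an empty history. Given the earlier episodes, episode $k$ differs from the restriction of $P$ to $[0,k]$ by a total variation distance that is exponentially small in $k$.

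Successive maximal couplings and the Borel–Cantelli lemma now give independent samples from $P$ such that, almost surely, all but finitely many episodes $k$ agree with sample $k$ on $[0,k]$. Extend each episode to $[0,\infty)$ with no further events or jumps. This affects only the sets $B_j$ with $j>k$, whose total weight is $2^{-k}$. So the empirical laws of the first $n$ episodes and the first $n$ samples are almost surely at distance $O(1/n)$.

The consistency proof of Theorem 9 therefore applies to the episodes, with $2r_n$ in place of $r_n$. ∎

## Appendix B: Constructions

We use the standard change of measure for jump processes (Brémaud 1981). Reweighting a law by a bounded positive density multiplies the rate of each jump by a ratio. The numerator is the conditional expectation of the density just after that jump, and the denominator is its value just before.

Let $\beta=1$ if $E_2$ occurs in $(1,1+\log2]$, and $\beta=-1$ otherwise. At unit rate, $\beta$ is a fair sign. To *give $\beta$ odds $r$* means to reweight by $2r/(1+r)$ on $\{\beta=1\}$ and by $2/(1+r)$ on $\{\beta=-1\}$. The resulting rate of $E_2$ lies between $1$ and $r$. The law of the events given $\beta$ is unchanged.

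### Proof of Theorem 15

**(a)** Let $x\to x'$ be a transition of $X$ that lies on no cycle. A path uses it at most once. Let $\zeta$ be the time in $(2,3]$ at which it is used, if there is one. At unit rates and given $X_2=y$, the time $\zeta$ has subdensity $t\mapsto\Pr\{X_t=x\mid X_2=y\}$.

Choose a nonzero polynomial $\psi$ that is orthogonal on $(2,3]$ to these finitely many functions, scaled so that $|\psi|\le1/2$ there. Put $\psi(\zeta)=0$ if the transition is not used. For each $\theta\in[-1,1]$ and each starting value $y$, the function $1+\theta\psi(\zeta)$ is then a probability density for the path of $X$ on $[2,3]$.

The reweighted process is Markov. Define

$$k_\theta(t,y)=1+\theta\int_t^3\psi(s)\Pr\{X_s=x\mid X_t=y\}\,ds\;\in\;[\tfrac12,\tfrac32].$$

The conditional expectation of the density at time $t$ is $k_\theta(t,X_t)$ before $\zeta$, and $1+\theta\psi(\zeta)$ afterwards. Also $k_\theta(t,y)=1$ for every $y$ reachable from $x'$. So the new rate of $x\to x'$ is $(1+\theta\psi(t))/k_\theta(t,x)$. The new rate of any other transition $y\to y'$ is $k_\theta(t,y')/k_\theta(t,y)$, both before and after $\zeta$.

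Call this schedule $f^\theta$. Its rates lie in $[1/3,3]$. Different values of $\theta$ give different laws from the starting value $x$, and hence different schedules.

Let $s=1$ for $z<1/2$ and $s=-1$ otherwise. The block $b_z$ gives $\beta$ odds $3^s$ and runs $X$ with $f^s$ on $(2,3]$. The rates of $X$ ignore $E_2$, and the density with respect to the idle law is

$$(1+s\beta/2)\,(1+s\psi(\zeta)).$$

The average over $s$ is $1+\beta\psi(\zeta)/2$. This is the density of the block $b^*$ that leaves $E_2$ at unit rate and runs $X$ with $f^{\beta/2}$. That block contains $E_2\to X$.

**(b)** For $j\in\{2,3\}$, consider a time that is $0$ with probability $(j-1)/3$ and is otherwise exponential with rate $j-1$. Let $\nu_j$ be the law of its minimum with 1.

Suppose that $X$ has rate 1 until time $2+\sigma$ and rate 4 afterwards, where $\sigma\sim\nu_j$. Given $X_2=0$, the probability that $X_{2+t}=0$, for $t\le1$, is

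$$\frac{j-1}{3}e^{-4t}+\frac{4-j}{3}\Big(e^{-jt}+\int_0^t(j-1)e^{-js}e^{-4(t-s)}\,ds\Big)=e^{-jt}.$$

So this mixture is the chain with constant rate $j$.

The ratio $r(\sigma)=(d\nu_3/d\nu_2)(\sigma)$ equals $2$ at $0$, equals $e^{-\sigma}$ on $(0,1)$, and equals $1/(2e)$ at $1$. It therefore lies in $[1/6,2]$. Let $\sigma(z)$ be the quantile function of $(\nu_2+\nu_3)/2$. The block $b_z$ gives $\beta$ odds $r(\sigma(z))$ and switches the rate of $X$ from 1 to 4 at time $2+\sigma(z)$.

After averaging over $z$, the sign $\beta$ is fair. The law of $\sigma$ is $\nu_3$ given $\beta=1$, and $\nu_2$ given $\beta=-1$. The average is therefore the block $b^*$ in which $E_2$ has unit rate, and the rate of $X$ on $(2,3]$ is 3 if $\beta=1$ and 2 otherwise. In every network that Lemma 14 builds from these blocks, the rate of $X$ has the stated form.

**(c)** Let $\psi=1/2$ if $E_1$ occurs in $(2,2+\log2]$, and $\psi=-1/2$ otherwise. For $\theta\in[-1,1]$, reweighting by $1+\theta\psi$ gives $E_1$ a rate in $[1/3,3]$ that depends only on $\theta$, the time, and its own history. As in (a), the blocks with densities $(1+s\beta/2)(1+s\psi)$ average to the block with density $1+\beta\psi/2$. Only the last contains $E_2\to E_1$. ∎

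### Proof of Proposition 16

**(a)** Let all events have unit rate. Let $\tau'$ be the time of the first occurrence of $E_2$ in $(0,1]$, if there is one. Fix an integer $m\ge2$.

In the first network, whenever $\tau$ is defined, the rates of $X$ on $(1,3]$ are all 1 or all 2, according to the parity of $\lfloor m\tau\rfloor$. The second network is the same, except that it uses $\lfloor m\tau'\rfloor$ when both times are defined. The edge $e$ is absent from the first network. Its strength in the second is bounded below uniformly in $m$, because each parity of $\lfloor m\tau'\rfloor$ has probability bounded away from zero.

Fix $n$ and let $m\to\infty$. By the weak\* argument in Lemma 14, the probability of reporting $e$ has the same limit under both networks, namely its value when the parity is replaced by a fair coin. The two error probabilities therefore sum to $1-o(1)$, and one of them is at least $1/3$ for large $m$.

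**(b)** Follow the proof of Lemma 14, with the block $b^*$ in which the rates of $X$ on $(2,3]$ are 2 if $\beta=1$ and 1 otherwise. At stage $k$, after fixing $n_k$, use two blocks indexed by a fair sign $s$. Each gives $\beta$ the odds that make $\Pr\{\beta\ne s\}=1/(2kn_k)$, and sets the rates of $X$ from $s$ in place of $\beta$.

These two blocks are bounded, and their average is within total variation distance $1/(2kn_k)$ of $Q_{b^*}$. So stage $k$ loses at most an additional $1/k$ in the probability of reporting $e$. The limiting network does not contain $e$, and its event rates have positive upper and lower bounds that depend only on $\tau$. Under it, $e$ is reported with probability tending to one along the sample sizes $n_k$. ∎
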